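\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\supp}{\operatorname{supp}}
\allowdisplaybreaks

\title{Discretization-Invariant Operator Neural Jump ODEs:\\
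$L^2$-optimal prediction at all sampling rates and resolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the convergence theorem for Operator Neural Jump ODEs \citep[O-NJ-ODEs;][]{KLT}, which approximate the conditional expectation of a process in $L^2(\Xi,\R^{d_X})$ from irregular point observations. That theorem fixes the law of the observations, requires the conditional expectation to be absolutely continuous between them, and lets the hidden and kernel dimensions grow. We first show that both dimensions can be one, and that no regularity in time is needed. Our main result then makes the convergence uniform over observation frameworks. For every mean-square continuous process, a single network, with hidden and kernel dimensions independent of the accuracy, is nearly optimal simultaneously for all numbers of spatial observations and all time grids from an admissible family. One such family consists of all equidistant grids together with all Poisson sampling rates. Unless the spatial measure is a point mass, admissibility is also necessary, so we determine exactly when the convergence is uniform. Finally, we show that such a network can be learned from paths recorded under one framework.
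\end{abstract}

\section{Introduction}

A yield curve may be quoted at three maturities on one day and at several hundred on the next. A volatility surface may be updated a few times a week in one market and many times a second in another. The object to be forecast is of the same kind in all these cases, and one would like to use one model, whatever the amount of data on offer.

We study this question for online forecasting under squared loss, where the best prediction is the conditional expectation given the past observations. The Neural Jump ODE of \citet{Herrera}, a modification of the ODE-RNN \citep{Rubanova}, provably converges to this predictor. Its theory covers path dependence \citep{Krach}, noisy and dependent observations \citep{Andersson}, and input-output systems \citep{Heiss}. The closest work to ours is \citet{KLT}, where a kernel in the style of Neural Operators \citep{Kovachki} is added in order to treat function-valued processes. Theorem~4.1 of that paper shows that the minimal loss of this O-NJ-ODE converges to the loss of the conditional expectation as the networks grow. The proof assumes a generalized time derivative and copies a bounded number of observations into the hidden state. Hence the hidden and kernel dimensions tend to infinity, which the authors describe as necessary in general. Moreover, the error bound depends on the tails of the numbers of observation times and points, and gives no control when the sampling is refined.

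Guarantees across input sizes are known in other settings. Averaging suffices for the approximation of continuous operators if the number of channels grows \citep{Lanthaler}. Mean-pooled networks approximate functions of sets uniformly in the size of the set if the target is continuous on a suitable limit space \citep{Bueno,Levin,Yao}. Recurrent networks approximate Bayesian filters on a fixed time grid \citep{Bishop}. On the negative side, transfer to a finer output grid is impossible without structural assumptions \citep{Subedi}. These results do not settle our question, because a conditional expectation is in general only measurable, and is a different function for each number of observations.

In this paper we improve Theorem~4.1 of \citet{KLT} for the same architecture and the same loss. We first show that a scalar hidden state and a scalar kernel suffice, and we remove the generalized derivative (Theorem~\ref{thm:scalar}). The main result is that one O-NJ-ODE is nearly optimal for every spatial resolution and every time grid from a given family, provided that the laws of the grids satisfy a uniform absolute continuity condition (Theorem~\ref{thm:uniform}). No bound, moment or tightness condition is placed on the numbers of times and points. We also prove that the condition is necessary, even if a different network of the same size may be used for each framework. Lastly, a regret version of the empirical loss finds such a network from data recorded at a single sampling rate (Theorem~\ref{thm:MC}).

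Several ingredients are classical. Storing quantized inputs in the digits of a number is a standard device for recurrent, set and narrow networks \citep{Hammer,Zaheer,Park,Song}. Our local averages are analyzed in the manner of \citet{Stone}. The counterexample uses the secret sharing scheme of \citet{Benaloh}, and the training objective is the minimax regret of \citet{Agarwal}. The central new step is Lemma~\ref{lem:memory}, which shows that one scalar average can serve a conditional expectation at all resolutions at once.

\subsection{Outline of the Paper}
Section~\ref{sec:setting} describes the observations, the assumptions and the admissible families. Section~\ref{sec:model} recalls the model and its objective. Section~\ref{sec:conv} contains the three theorems and their proofs.

\section{Problem Setting}\label{sec:setting}

We use the setting of \citet{KLT}, but keep track of the law of the observation framework, since it will vary.

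\subsection{Technical Background and Observation Framework}\label{sec:background}

Let $T>0$, let $\mu$ be a probability measure on a bounded Borel set $\Xi\subset\R^{d_\Xi}$, and put $\cH=L^2(\mu;\R^{d_X})$. The process $X$ is a jointly measurable random field $X_t(\xi)\in\R^{d_X}$ with $X_t\in\cH$ for $t\in[0,T]$. Every c\`adl\`ag $\cH$-valued process has such a representative. The Euclidean norm is denoted by $|\cdot|$, and $\N=\{1,2,\dots\}$. The observation framework has three parts.
\begin{itemize}
\item The \emph{design} consists of a number $n\in\N$, times $0=t_0<\dots<t_{n-1}\le T$ and sizes $J_0,\dots,J_{n-1}\in\N$. All of these are random, with an arbitrary joint law $D$.
\item The \emph{locations} are random points $\xi^k_j\in\Xi$, for $k\ge0$ and $j\ge1$.
\item The \emph{masks} are random vectors $M^k_j\in\{0,1\}^{d_X}$.
\end{itemize}
An observation is a triple $o^k_j=(\xi^k_j,\,M^k_j\odot X_{t_k}(\xi^k_j),\,M^k_j)$. The \emph{batch} $O_k$ consists of $t_k$ and the multiset of the $o^k_j$ with $j\le J_k$.

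A \emph{predictor} $Z$ consists of forecasts $Z_{t_k-}(\xi)$ and on-spot values $Z_{t_k}(\xi)$. Both are measurable functions of $\xi$, $t_k$ and the (possibly ordered) observations, those before $t_k$ for the forecast and those up to $t_k$ for the on-spot value. The predictor is \emph{order-free} if it sees each batch only as a multiset. The optimal predictor $\hat X$ is the conditional expectation of $X_{t_k}$ given the same information. On $\{k<n\}$ it satisfies
\[
\hat X_{t_k-}=\E[X_{t_k}\mid t_k,O_0,\dots,O_{k-1}],\qquad
M^k_j\odot\hat X_{t_k}(\xi^k_j)=M^k_j\odot X_{t_k}(\xi^k_j)\quad(j\le J_k).
\]
Under the assumptions of \citet{KLT}, $\hat X_{t_k-}$ is the left limit used there.

\subsection{Model Assumptions}

\begin{assumption}\label{A1}
The process, the design, the locations and the masks are independent, and we realize them on the factors of a product space. The locations are i.i.d.\ with law $\mu$. The rows $(M^k_j)_{j\ge1}$ are independent, each row is exchangeable, and $\underline\pi_k:=\min_a\P((M^k_1)_a=1)>0$.
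\end{assumption}

\begin{assumption}\label{A2}
$\E\big[\frac1n\sum_{k<n}\|X_{t_k}\|_\cH^2\big]<\infty$.
\end{assumption}

The next assumption is used only for the uniform results. It implies Assumption~\ref{A2} for every $D$.

\begin{assumption}\label{A3}
The map $t\mapsto X_t$ is continuous from $[0,T]$ to $L^2(\Omega;\cH)$. The masks are i.i.d., and we write $\pi_a=\P((M^k_j)_a=1)$.
\end{assumption}

\begin{rem}
Assumptions~\ref{A1} and~\ref{A2} collect the independence and integrability properties that \citet{KLT} assume or use in Step~1 of their proof. We drop their generalized derivative and its moment bound, the absence of jumps at observation times, and the integrability of $\max_kJ_k$. The condition $\E[n]<\infty$ is needed only to pass to their metric \eqref{eq:dk}. For a c\`adl\`ag process with $\E\sup_t\|X_t\|_\cH^2<\infty$, mean-square continuity is their no-jump assumption imposed on all deterministic grids.
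\end{rem}

We will use the following elementary fact. If $(V_1,V_2)$ is independent of $X$ and $W$ is a function of $(X,V_1)$, then
\begin{equation}\label{eq:ci}
V_2\text{ and }X\text{ are conditionally independent given }(V_1,W).
\end{equation}
Take for $V_1$ the times up to $t_k$ and the unordered location--mask pairs of the earlier batches. It follows that $\hat X_{t_k-}$ does not change if we also condition on the whole observation framework. Thus the order within a batch is irrelevant, and $\hat X$ can be computed with the design held fixed.

The pseudo-metrics of \citet{KLT} are, for $\P(n>k)>0$,
\begin{equation}\label{eq:dk}
d_k(Z,Z')=\E\big[\,|M^k_1\odot(Z_{t_k}-Z'_{t_k})(\xi^k_1)|_1+|(Z_{t_k-}-Z'_{t_k-})(\xi^k_1)|_1\;\big|\;n>k\big].
\end{equation}

We now describe the families of frameworks. The laws of $X$, of the locations and of the masks stay fixed.

\begin{definition}\label{def:adm}
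Let $\cT$ be a set of laws of time grids $(n,t_0,\dots,t_{n-1})$, and let $\cD(\cT)$ be the set of \emph{all} design laws whose time grid has its law in $\cT$. For $\lambda\in\cT$ and $r\ge3$ put
\[
\lambda_r(A)=\lambda\big(n=r,\ (t_1,\dots,t_{r-2})\in A\big).
\]
We call $\cT$ \emph{admissible} if for each $r\ge3$ there is a finite Borel measure $\nu$, which may depend on $r$, such that $\sup_{\lambda\in\cT}\lambda_r(A)\to0$ as $\nu(A)\to0$.
\end{definition}

\begin{rem}\label{rem:examples}
The condition concerns each $r$ separately. It holds whenever, for each $r$, the conditional law of the times given $n=r$ is one of finitely many laws. Hence the equidistant grids of all sizes and the Poisson processes of all intensities form one admissible family, and so do all their mixtures. In $\cD(\cT)$ the sizes $J_k$ are unrestricted and may depend on the times.
\end{rem}

\section{The Operator Neural Jump ODE Model}\label{sec:model}

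Two difficulties arise when one network has to serve all frameworks.

\paragraph{Unbounded resolution.} The kernel is an average, so a single observation has vanishing influence on it as $J_k\to\infty$. A fixed network therefore cannot copy individual observations from large batches. We let it read the field at finitely many anchor points instead.

\paragraph{Unbounded sampling rate.} The jump network is applied arbitrarily often, so its errors must not accumulate. We use a detailed memory only for the first few batches. After that the forecast comes from a moving average, which forgets its past errors.

\medskip
Let $\clip_r$ be the coordinatewise projection onto $[-r,r]$. A continuous map $G$ between Euclidean spaces is \emph{saturated} if $G=G\circ\clip_r$ for some $r$. Saturated maps are bounded and uniformly continuous, and they include the continuous maps with compact support. Let $\mathcal N$ be a class of feedforward networks with a fixed Lipschitz activation that contains the affine maps. Where \citet{KLT} assume density in $L^p$, we assume universality in the following form:
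\begin{equation}\tag{U}\label{U}
\text{every saturated map is a uniform limit of networks in $\mathcal N$ with rational weights.}
\end{equation}
Two hidden layers suffice for ReLU, leaky ReLU, GELU, tanh and the logistic function, which are the activations discussed in that paper. For the first three, one layer reproduces an affine image of $\clip_r$, exactly or up to an arbitrarily small uniform error. For the last two, $G$ composed with the inverse activation extends continuously to a closed cube. In both cases the second layer is supplied by uniform approximation on compact sets \citep{Leshno}.

\subsection{O-NJ-ODE Definition}

\begin{definition}[\citealp{KLT}]
An O-NJ-ODE with hidden dimension $d_H$ and kernel dimension $d_s$ consists of networks $f,\rho,\varphi,\varphi^2,g\in\mathcal N$ with joint parameter $\theta$. For each $\xi\in\Xi$, its state $H_t=H_t(\xi)\in\R^{d_H}$ and its output $Y^\theta_t(\xi)=g(H_t)$ are determined by
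\begin{gather*}
H_{0-}=\rho(0,0,\xi,0),\qquad H_{t_k}=\rho(H_{t_k-},t_k,\xi,\psi_k),\qquad
\tfrac{d}{dt}H_t=f(H_t,t,t_k,\xi)\ \text{ on }(t_k,t_{k+1}),\\
\psi_k=\frac1{J_k}\sum_{j=1}^{J_k}\varphi\big(\xi,\xi^k_j,\tilde X^j_{t_k},M^k_j,J_k\big)\odot\varphi^2(j)\in\R^{d_s}.
\end{gather*}
Here $t_n=T$, and $\tilde X^j_{t_k}=M^k_j\odot X_{t_k}(\xi^k_j)+(1-M^k_j)\odot Y^\theta_{t_k-}(\xi^k_j)$ is the self-imputed observation.
\end{definition}

We call the update at $t_k$ \emph{step $k$}. The computation of $H_{0-}$ from the state $0$ is \emph{step $-1$}, and we put $t_{-1}=0$. Let $\Theta_m$ be the set of models whose dimensions, widths, depths and weight norms are at most $m$. Let $\Theta_m(d_H,d_s)\subset\Theta_m$ consist of those with the stated dimensions and with $\varphi^2\equiv1$. Their outputs are order-free.

\subsection{Objective Function}

For a design law $D$, define the seminorm
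\[
\|Z\|_D^2=\E\Bigg[\frac1n\sum_{k=0}^{n-1}\frac1{J_k}\sum_{j=1}^{J_k}\Big(|M^k_j\odot Z_{t_k}(\xi^k_j)|^2+|M^k_j\odot Z_{t_k-}(\xi^k_j)|^2\Big)\Bigg].
\]
The objective of \citet{KLT} is $\Psi_D(Z)=\|X-Z\|_D^2$, where $X$ enters both terms with the value $X_{t_k}$. The loss and the excess loss of a model are
\[
\Phi_D(\theta)=\Psi_D(Y^\theta),\qquad \cE_D(\theta)=\Phi_D(\theta)-\Psi_D(\hat X).
\]
By Fatou's lemma, $\cE_D$ is lower semicontinuous in the weights, and so is any supremum of such functions. Hence all minima over the above parameter sets are attained, once $m$ is large enough for the sets to be non-empty.

\section{Convergence Guarantees}\label{sec:conv}

We treat one framework first, then families of frameworks, and finally the empirical objective.

\subsection{Convergence of the Theoretical Loss Function}

\begin{theorem}\label{thm:scalar}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, and let $\theta_m$ minimize $\Phi_D$ over $\Theta_m(1,1)$. Then, as $m\to\infty$,
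\[
\Phi_D(\theta_m)\to\min_Z\Psi_D(Z)=\Psi_D(\hat X)
\qquad\text{and}\qquad
\E\Big[\frac1n\sum_{k<n}\underline\pi_k\,\|Y^{\theta_m}_{t_k-}-\hat X_{t_k-}\|_\cH^2\Big]\to0 .
\]
If $\E[n]<\infty$, then also $d_k(Y^{\theta_m},\hat X)\to0$ for every $k$ with $\P(n>k)>0$.
\end{theorem}

The proof needs two lemmas. The first is the orthogonality argument of \citet{Heiss} and \citet{KLT}.

\begin{lemma}\label{lem:orth}
Under Assumptions~\ref{A1} and~\ref{A2}, every predictor $Z$ satisfies
\[
\Psi_D(Z)-\Psi_D(\hat X)=\|Z-\hat X\|_D^2\ge\E\Big[\frac1n\sum_{k<n}\underline\pi_k\,\|Z_{t_k-}-\hat X_{t_k-}\|_\cH^2\Big].
\]
If $Z$ is order-free and $\E[n]<\infty$, then $\P(n>k)\,d_k(Z,\hat X)\le(2d_X\E[n]/\underline\pi_k)^{1/2}\,\|Z-\hat X\|_D$.
\end{lemma}

\begin{proof}
The on-spot part of $X-\hat X$ vanishes at the observed coordinates. By \eqref{eq:ci}, its forecast part has mean zero given the framework and the earlier batches. The cross terms therefore vanish, which gives the identity. The inequality holds because $\xi^k_j$ and $M^k_j$ are independent of each other, of the design and of the earlier batches. For order-free $Z$, exchangeability allows us to replace the average over $j$ in $\|Z-\hat X\|_D^2$ by the term $j=1$. The last claim then follows from $|x|_1^2\le d_X|x|^2$ and $\E[V]\le\E[n]^{1/2}\,\E[V^2/n]^{1/2}$.
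\end{proof}

The second lemma lets us build models from continuous maps. A \emph{regular model} follows the O-NJ-ODE recursion with a constant $f\in\{0,1\}^{d_H}$, with $\varphi^2\equiv1$, with saturated $\rho$ and $g$, and with $\varphi$ a saturated function of $(\xi,o^k_j,J_k)$. In particular, it ignores the imputed values.

\begin{lemma}\label{lem:net}
For every regular model, $K\in\N$ and $\eta>0$, there is an O-NJ-ODE with the same dimensions, rational weights and $\varphi^2\equiv1$ that has the following properties. Its readout is uniformly within $\eta$ of $g$. Moreover, if the regular model is started at any step $i$ from the state that the network has just before that step, then the two outputs differ by at most $\eta$ from step $i$ until just before step $i+K+1$. This holds for all data and all $\xi$.
\end{lemma}

\begin{proof}
Write $\varphi$ as a function of $(\xi,\xi',y,M,J)$ through $o=(\xi',M\odot y,M)$, and precompose it with $\clip_r$. For large $r$ this makes it saturated and does not change it for binary $M$. Keep $f$, and use \eqref{U} to approximate $\varphi$, $\rho$ and $g$ uniformly within $\epsilon$. The two kernels then differ by at most $\epsilon$, whatever is imputed.

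Let $\varpi$ be a modulus of continuity of $\rho$ and $g$. One step turns a distance $x$ between the two states into at most $\epsilon+\varpi(x+\epsilon)$. The flow preserves this distance, and the outputs at distance $x$ differ by at most $\epsilon+\varpi(x)$. Start from $x=0$, iterate $K+1$ times and take $\epsilon$ small.
\end{proof}

We write $[x]_\ell=2^{-\ell}\lfloor2^\ell\clip_\ell x\rfloor$ for coordinatewise rounding. It takes finitely many values, $[x]_\ell$ is a function of $[x]_{\ell+1}$, and $[x]_\ell\to x$. A batch is rounded by rounding its time and its observations. If $\iota_\ell(o)\in\N$ enumerates the values of $[o]_\ell$ and $J\le L$, then
\begin{equation}\label{eq:digits}
\sum_{j=1}^J(L+1)^{\iota_\ell(o_j)}\quad\text{determines the multiset of the }[o_j]_\ell,
\end{equation}
because its digits in base $L+1$ are the multiplicities. We use Lusin's theorem in the following form \citep[Theorem~2.24]{Rudin}. Given a finite Borel measure on a Euclidean space, a bounded Borel function agrees, outside a set of arbitrarily small measure, with a continuous compactly supported function that obeys the same bound.

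\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
By Lemma~\ref{lem:orth}, it suffices to find models with $d_H=d_s=1$ and $\varphi^2\equiv1$ for which $\|Y^\theta-\hat X\|_D$ is arbitrarily small.

\textbf{Step 1:} We approximate $\hat X$ by a function of rounded data. A \emph{query} is a tuple $(O_0,\dots,O_i;u,\xi)$ with $i\ge-1$, where $u$ is the time elapsed since $t_i$. The queries form a countable disjoint union of quotients of Euclidean spaces by finite permutation groups, and hence a separable metric space. The loss evaluates a predictor at the queries $(O_0,\dots,O_k;0,\xi^k_j)$ and $(O_0,\dots,O_{k-1};t_k-t_{k-1},\xi^k_j)$, and no query is of both types. Giving each of them the weight $1/(nJ_k)$ and taking expectations defines a measure $Q$ of mass $2$.

On forecast queries, let $F$ be $\hat X_{t_k-}(\xi)$. On on-spot queries, let each coordinate of $F$ be the value observed at $\xi$ in the last batch, or $0$ if there is none. Then $F\in L^2(Q)$ by Assumption~\ref{A2}, and $\|G-\hat X\|_D\le\|G-F\|_{L^2(Q)}$ for every Borel function $G$ of the query. Choose a bounded continuous $G$ close to $F$ in $L^2(Q)$. Put
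\[
G_\ell(O_0,\dots,O_i;u,\xi)=G([O_0]_\ell,\dots,[O_i]_\ell;u,[\xi]_\ell)\,\one\{i<\ell,\ J_0,\dots,J_i\le\ell\}.
\]
By bounded convergence, $G_\ell\to G$ in $L^2(Q)$. Fix a large $\ell$.

\textbf{Step 2:} We realize $G_\ell$ exactly with bounded Borel maps. Let $\varphi=J(\ell+1)^{\iota_\ell(o)}\one\{1\le J\le\ell\}$. By \eqref{eq:digits}, the pair $(t_k,\psi_k)$ determines $[O_k]_\ell$ if $J_k\le\ell$, while $\psi_k=0$ signals $J_k>\ell$. There are finitely many records $([\xi]_\ell,[O_0]_\ell,\dots,[O_i]_\ell)$ with $-1\le i<\ell$ and all sizes at most $\ell$. Label these records, and one further overflow record, by distinct positive multiples of $T+1$.

Take $f\equiv1$. The state will be the current label plus $u\in[0,T]$, so it determines both. Let $\rho$ send the state $0$ to the label of $([\xi]_\ell)$. At later steps, let it return the label of the record extended by the new batch. If the current record is the overflow record, or the extension is not in the list, let it return the overflow label. Let $g$ return the value of $G_\ell$, which is $0$ on overflow. At all remaining arguments set $\rho$ and $g$ to zero.

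\textbf{Step 3:} We pass to networks. Given $\eta\in(0,1)$, choose $K$ such that the event $\{n\le K,\ \max_kJ_k\le K\}$ has probability at least $1-\eta$. On this event, computing all outputs in the loss requires a bounded number of evaluations of $\varphi$, $\rho$ and $g$. Apply Lusin's theorem to each of these maps, with the sum of the laws of its arguments as the measure. This gives a regular model which, with probability at least $1-2\eta$, is on this event and agrees with the Borel model at every one of those arguments. By induction over the steps, it then has the same outputs. Lemma~\ref{lem:net} gives a network whose outputs in the loss are within $\eta$ of $G_\ell$ with probability at least $1-2\eta$, and are bounded independently of $\eta$. Hence $\|Y^\theta-G_\ell\|_D\to0$ as $\eta\to0$.
\end{proof}

\subsection{Uniform Convergence over Observation Frameworks}

Put $\Theta_m^*=\Theta_m(3d_X+d_\Xi+4,\ 2d_X+1)$. The following is our main result.

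\begin{theorem}\label{thm:uniform}
Suppose that Assumption~\ref{A1} holds with i.i.d.\ masks, and let $\cT$ be a non-empty set of laws of time grids.
\begin{enumerate}
\item[(i)] If $\cT$ is admissible, then for every mean-square continuous $X$,
\[
\min_{\theta\in\Theta^*_m}\ \sup_{D\in\cD(\cT)}\big(\Phi_D(\theta)-\Psi_D(\hat X)\big)\xrightarrow{m\to\infty}0 .
\]
\item[(ii)] If $\cT$ is not admissible and $\mu$ is not a point mass, then there are a bounded process $X$ with Lipschitz paths and a constant $c>0$ such that, for every $m$,
\[
\sup_{D\in\cD(\cT)}\ \min_{\theta\in\Theta_m}\big(\Phi_D(\theta)-\Psi_D(\hat X)\big)\ge c .
\]
\end{enumerate}
\end{theorem}

Note the order of the minimum and the supremum in the two parts. If $\mu$ is not a point mass, the following are therefore equivalent: $\cT$ is admissible; the convergence of the loss in \citet[Theorem~4.1]{KLT} is uniform over $\cD(\cT)$ for every mean-square continuous $X$; and this uniform convergence is achieved by networks that do not depend on $D$. By Lemma~\ref{lem:orth}, part~(i) also gives convergence of the forecasts in the $\cH$-norm, in the averaged sense of Theorem~\ref{thm:scalar} and uniformly in $D$.

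We prepare the proof with two lemmas. The first selects points at which the field can be read off from averages.

\begin{lemma}\label{lem:anchor}
Let $\bar\nu$ be a finite measure on $[0,T]$. There are points $\zeta_1,\zeta_2,\ldots\in\Xi\cap\supp\mu$ and a set $T_0$ of full $\bar\nu$-measure such that, for each $t\in T_0$:
\begin{enumerate}
\item[(a)] the element $X_t\in\cH$ is almost surely a measurable function of $(X_t(\zeta_p))_{p\in\N}$;
\item[(b)] almost surely, for all $p$ and $\ell$, the $\mu$-average of $[X_t]_\ell$ over the ball $B(\zeta_p,r)$ tends to $[X_t(\zeta_p)]_\ell$ as $r\downarrow0$ through the rationals.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the $\zeta_p$ independently from $\mu$, and fix Borel representatives $e_1,e_2,\dots$ of an orthonormal basis of $\cH$. Fix $t$ and a realization of $X$. For almost every sequence $\zeta$, the law of large numbers gives $\frac1L\sum_{p\le L}X_t(\zeta_p)\cdot e_l(\zeta_p)\to\langle X_t,e_l\rangle_\cH$ for all $l$. By the Lebesgue--Besicovitch theorem \citep[Corollary~2.14]{Mattila}, the ball averages of a $\mu$-integrable function converge to it $\mu$-almost everywhere. Hence the limits in (b) also hold for almost every $\zeta$. By Fubini's theorem, some sequence in $\Xi\cap\supp\mu$ has both properties $\bar\nu\otimes\P$-almost everywhere. The first property implies (a).
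\end{proof}

In the next lemma, expectations refer to deterministic times $\bt=(t_0,\dots,t_{k-1})$ and sizes $\bJ=(J_0,\dots,J_{k-1})$.

\begin{lemma}\label{lem:memory}
Suppose that Assumptions~\ref{A1} and~\ref{A3} hold. Let $U\in[-1,1]^P$ be a random vector defined on the factor space of $X$, let $\nu_k$ be probability measures on $[0,T]^k$ for $1\le k\le K$, and let $\eta>0$. There are saturated real functions $\varphi_0,\rho_0$ and a saturated map $g_0:\R\to[-1,1]^P$ such that the recursion
\[
s_{-1}=\rho_0(0,0,0),\qquad s_i=\rho_0(s_{i-1},t_i,z_i),\qquad z_i=\frac1{J_i}\sum_{j\le J_i}\varphi_0(o^i_j,J_i),
\]
satisfies $g_0(s_{-1})=\E[U]$ and $\int G_k\,d\nu_k\le\eta$ for $1\le k\le K$, where
\[
G_k(\bt)=\sup_{\bJ\in\N^k}\E\big|g_0(s_{k-1})-\E[U\mid O_0,\dots,O_{k-1}]\big|^2 .
\]
\end{lemma}

\begin{proof}
We prove the bound $(2+16P)\eta$, which suffices. Let $\bar\nu$ be the sum of all one-dimensional marginals of $\nu_1,\dots,\nu_K$, and apply Lemma~\ref{lem:anchor}. Put $V_\ell(t)=([X_t(\zeta_p)]_\ell)_{p\le\ell}$. For a $\sigma$-algebra or random element $\mathcal B$, write $\mathsf r(\mathcal B)=\E|U-\E[U\mid\mathcal B]|^2$.

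\textbf{Step 1:} We show that any batches can be replaced by anchor values at a uniformly small cost. For $S\subset\{0,\dots,k-1\}$ put
\[
R(\bt,\bJ)=\mathsf r(O_0,\dots,O_{k-1}),\qquad
R_\ell(\bt,\bJ,S)=\mathsf r\big((V_\ell(t_i))_{i\in S},(O_i)_{i\notin S}\big).
\]
By \eqref{eq:ci}, these numbers are the same for ordered batches. They are measurable in $\bt$, being infima of mean squared errors over a countable family of estimators. We claim that
\begin{equation}\label{eq:dini}
\Delta_\ell(\bt):=\sup_{\bJ,S}\big(R_\ell(\bt,\bJ,S)-R(\bt,\bJ)\big)^+\xrightarrow{\ell\to\infty}0\qquad\text{for }\bt\in T_0^k .
\end{equation}
Otherwise there is $b>0$ with $R_\ell(\bt,\bJ^\ell,S^\ell)\ge R(\bt,\bJ^\ell)+b$ along a subsequence. Pass to a further subsequence on which $S^\ell=S$ is constant and each coordinate of $\bJ^\ell$ is non-decreasing. Consider the $\sigma$-algebras generated by the $V_\ell(t_i)$ with $i\in S$ and the $o^i_j$ with $i\notin S$, $j\le J^\ell_i$. They increase to some $\mathcal B$, and martingale convergence gives $R_\ell(\bt,\bJ^\ell,S)\to\mathsf r(\mathcal B)$.

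Enlarge $\mathcal B$ to $\mathcal B'$ by adding all locations and masks of the rows $i\in S$. These are independent of $(U,\mathcal B)$, so $\mathsf r(\mathcal B')=\mathsf r(\mathcal B)$. By Lemma~\ref{lem:anchor}(a), $X_{t_i}\in\cH$ is $\mathcal B$-measurable up to null sets for $i\in S$. The value $X_{t_i}(\xi^i_j)$ is almost surely the limit of the ball averages of $X_{t_i}$ around $\xi^i_j$. Thus all observations made with sizes $\bJ^\ell$ are $\mathcal B'$-measurable up to null sets. Hence $\mathsf r(\mathcal B)\le R(\bt,\bJ^\ell)$ along the subsequence. This is a contradiction and proves \eqref{eq:dini}. Since $\Delta_\ell\le P$, we can fix $\ell$ with $\int\Delta_\ell\,d\nu_k\le\eta$ for all $k\le K$.

\textbf{Step 2:} We read $V_\ell(t)$ from one average over a large batch. The vector $2^\ell V_\ell(t)$ has bounded integer entries. Using powers of a large integer as coefficients, we find $w_0$ and $w_{p,a}$ such that
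\[
\sigma(t)=w_0+\sum_{p\le\ell,\ a\le d_X}w_{p,a}\,[X_t(\zeta_p)_a]_\ell
\]
is a positive integer that determines $V_\ell(t)$. For $o=(\xi,y,M)$ put
\[
\chi_r(o)=w_0+\sum_{p\le\ell,\ a\le d_X}w_{p,a}\,\frac{\one\{\xi\in B(\zeta_p,r)\}}{\mu(B(\zeta_p,r))}\,\frac{[y_a]_\ell}{\pi_a}.
\]
Let $o(t)$ be one observation at time $t$, and let $\E_X$ denote expectation over locations and masks with $X$ held fixed. Since $[0]_\ell=0$, Lemma~\ref{lem:anchor}(b) gives $\E_X\chi_r(o(t))\to\sigma(t)$ almost everywhere for $\bar\nu\otimes\P$. Fix a small $r$, and approximate $\chi_r$ in $L^1$ of the image of $\bar\nu\otimes\P$ under $o(t)$. This yields a continuous compactly supported $\chi$ with
\begin{equation}\label{eq:bias}
(\bar\nu\otimes\P)\big(|\E_X\chi(o(t))-\sigma(t)|>\tfrac18\big)\le\eta .
\end{equation}
Choose $L\in\N$ with $L\ge64K\|\chi\|_\infty^2/\eta$. Given $X$, the observations of a batch are i.i.d. So for every $t_i$ and every $J_i>L$, Chebyshev's inequality gives
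\begin{equation}\label{eq:var}
\P\Big(\Big|\frac1{J_i}\sum_{j\le J_i}\chi(o^i_j)-\E_X\chi(o(t_i))\Big|>\tfrac18\Big)\le\frac\eta K .
\end{equation}

\textbf{Step 3:} We construct a finite table. Given $\bJ$, put $S=\{i:J_i>L\}$ and call $(k,S,(J_i)_{i\notin S})$ the \emph{pattern} of $\bJ$. The number $N_0$ of patterns is finite. For each pattern, consider $I=(\bt,(V_\ell(t_i))_{i\in S},(O_i)_{i\notin S})$ under $\nu_k\otimes\P$. Approximate $\E[U\mid I]$ in $L^2$ by a continuous function of $I$ with values in $[-1,1]^P$. Then round the times and batches in its argument at a level $\ell'$, chosen large and common to all patterns. By bounded convergence we obtain estimators $U^{\mathrm{tab}}$ with
\[
\int\big(\E|U-U^{\mathrm{tab}}|^2-R_\ell(\bt,\bJ,S)\big)\,\nu_k(d\bt)\le\eta/N_0 .
\]
The integrand is non-negative and depends on $\bJ$ only through its pattern. Summing over the patterns and using Step~1 gives
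\begin{equation}\label{eq:table}
\int\sup_{\bJ}\big(\E|U-U^{\mathrm{tab}}|^2-R(\bt,\bJ)\big)\,\nu_k(d\bt)\le2\eta .
\end{equation}

\textbf{Step 4:} We implement the table. Put $\gamma(o)=(L+1)^{\iota_{\ell'}(o)}$. Let the \emph{symbol} $\sigma_i$ of batch $i$ be $-\sum_{j\le J_i}\gamma(o^i_j)$ if $J_i\le L$, and $\sigma(t_i)$ otherwise. The symbols are integers from a finite set, and their sign distinguishes the two cases. By \eqref{eq:digits}, the word $([t_i]_{\ell'},\sigma_i)_{i<k}$ determines both the pattern and $U^{\mathrm{tab}}$. Lusin's theorem provides continuous compactly supported functions $\tilde\gamma$ and $\tilde\tau$ with
\begin{equation}\label{eq:lusin}
L\cdot(\bar\nu\otimes\P)\big(\tilde\gamma(o(t))\ne\gamma(o(t))\big)\le\eta,\qquad
\bar\nu\big(\tilde\tau(t)\ne[t]_{\ell'}\big)\le\eta .
\end{equation}
Let $\varphi_0(o,J)=-\max(J,1)\,\tilde\gamma(o)$ for $J\le L$ and $\varphi_0(o,J)=\chi(o)$ for $J\ge L+1$, with linear interpolation in between.

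Label the words of length at most $K$ by distinct positive integers. By Tietze's theorem there is a continuous compactly supported $\rho'$ with the following values on finitely many disjoint compact sets. At $(0,\tilde\tau(0),0)$ it equals the label of the empty word. If $s$ labels a word of length less than $K$, $(t,\sigma)$ is a letter and $|z-\sigma|\le\frac14$, then $\rho'(s,t,z)$ labels the word extended by $(t,\sigma)$. Put $\rho_0(s,t,z)=\rho'(s,\tilde\tau(t),z)$. Let $g_0$ interpolate the table at the labels, with the value $\E[U]$ at the empty word.

The state $s_{k-1}$ labels the correct word unless $\tilde\tau(t_i)\ne[t_i]_{\ell'}$ or $|z_i-\sigma_i|>\frac14$ for some $i<k$. By \eqref{eq:bias}, \eqref{eq:var} and \eqref{eq:lusin}, the probability of this failure is bounded by a function of $\bt$ alone whose $\nu_k$-integral is at most $4\eta$. On failure the squared error is at most $4P$. Since the expectation in the definition of $G_k$ equals $\E|U-g_0(s_{k-1})|^2-R(\bt,\bJ)$, the claim follows from \eqref{eq:table}.
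\end{proof}

We now prove part~(i). The model combines three outputs: a local average for the on-spot values, a moving average for late forecasts, and Lemma~\ref{lem:memory} for early forecasts.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(i)]
Fix $\varepsilon\in(0,1)$ and write $\|\cdot\|_*$ for the norm of $L^2(\Omega;\cH)$. We construct $\theta$ with $\|Y^\theta-\hat X\|_D\le11\varepsilon$ for all $D\in\cD(\cT)$. By Lemma~\ref{lem:orth} this suffices.

\textbf{Step 1:} We choose the constants. The curve $(X_t)_{t\le T}$ is compact for $\|\cdot\|_*$. So there is $C\ge1$ such that $\bar X=\clip_CX$ satisfies $\sup_t\|X_t-\bar X_t\|_*\le\varepsilon$. Let $\check X$ be the optimal predictor of $\bar X$ from the observations of $X$. By Jensen's inequality,
\begin{equation}\label{eq:clip}
\|\hat X-\check X\|_D\le\sqrt2\,\varepsilon .
\end{equation}

Put $\eta=\varepsilon^2/(d_XC^2)$. Products of a bounded random variable and a continuous compactly supported function of $\xi$ span a dense subspace. Projecting the compact curve $(\bar X_t)$ onto the span of finitely many such products gives a field
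\[
X^\circ_t(\xi)=e(t,\xi)\,U\qquad\text{with}\qquad\sup_t\|\bar X_t-X^\circ_t\|_*\le\eta .
\]
Here $U\in[-1,1]^P$ is defined on the factor space of $X$, and $e$ is matrix-valued, bounded and uniformly continuous. We write $\|e\|_\infty$ for the supremum of its operator norm and extend $e$ constantly in $t$ outside $[0,T]$. Choose $\delta>0$ such that $|X^\circ_t(\xi)-X^\circ_{t'}(\xi')|\le\eta$ whenever $|t-t'|\le\delta$ and $|\xi-\xi'|\le\delta$.

Take finitely many continuous functions $\phi_q\ge0$ that sum to one on $\supp\mu$, have supports of diameter at most $\delta$, and have integrals $\mu(\phi_q)>0$. The kernel
\[
\kappa(\xi,\xi')=\sum_q\frac{\phi_q(\xi)\phi_q(\xi')}{\mu(\phi_q)}
\]
is symmetric, vanishes for $|\xi-\xi'|>\delta$, and satisfies $\int\kappa(\xi,\xi')\mu(d\xi')=1$ on $\supp\mu$. Its integral operator $\mathsf K$ is therefore a contraction on $L^2(\mu)$. Put
\[
\Lambda=C\|\kappa\|_\infty/\min_a\pi_a\ge C,\qquad\gamma=\eta^2/\Lambda^2,
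\]
and choose $R,K\in\N$ with $2\Lambda(1-\gamma)^R\le\eta$ and $K\ge\max(R,\,RT/(\delta\eta))$.

This is the point at which admissibility is used. For $1\le k<K$, consider the measures
\[
\lambda\big(k<n\le K/\eta,\ (t_0,\dots,t_{k-1})\in\cdot\,\big),\qquad\lambda\in\cT .
\]
For $k=1$ they are concentrated at $0$. For $k\ge2$ they are finite sums of images of the measures $\lambda_r$, since $k-1\le n-2$. Hence they are uniformly absolutely continuous with respect to a probability measure $\nu_k$. Apply Lemma~\ref{lem:memory} to $U$ and these $\nu_k$, with a tolerance $\eta'$, and put $G_0=0$. For every $x>0$ we have $G_k\le x+4P\,\one\{G_k>x\}$ and $\nu_k(G_k>x)\le\eta'/x$. Taking first $x$ and then $\eta'$ small, we obtain
\begin{equation}\label{eq:adm}
2\|e\|_\infty^2\sum_{k<K}\E\big[\one\{k<n\le K/\eta\}\,G_k(t_0,\dots,t_{k-1})\big]\le\eta\qquad\text{for all }D\in\cD(\cT).
\end{equation}

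\textbf{Step 2:} We define the model. Operations on vectors in $\R^{d_X}$ are coordinatewise. The kernel is $\psi_i=(\alpha_i,\beta_i,z_i)\in\R^{2d_X+1}$, where $z_i$ is as in Lemma~\ref{lem:memory} and
\[
\alpha_i=\frac1{J_i}\sum_j\kappa(\xi,\xi^i_j)\,M^i_j\odot\bar X_{t_i}(\xi^i_j),\qquad
\beta_i=\frac1{J_i}\sum_j\kappa(\xi,\xi^i_j)\,M^i_j .
\]
The state is $(\alpha,\beta,A,\xi,\tau,u,c,s)\in\R^{3d_X+d_\Xi+4}$. The flow increases $u$ at unit speed and leaves the other entries unchanged. Step $i$ overwrites $(\alpha,\beta,\xi,\tau,u)$ with $(\alpha_i,\beta_i,\xi,t_i,0)$, where $\psi_{-1}=0$, and updates
\[
A\leftarrow(1-\gamma)\clip_\Lambda A+\gamma\,\alpha_i/\pi,\qquad
c\leftarrow\min(c^++1,\,K+1),\qquad s\leftarrow\rho_0(s,t_i,z_i).
\]
With $\langle x\rangle=\min(1,x^+)$, the readout is given by
\begin{gather*}
Y^{\mathrm{loc}}=\clip_C\frac{\alpha}{\max(\beta,\eta)},\qquad
Y^{\mathrm{avg}}=\clip_CA,\qquad
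Y^{\mathrm{mem}}=\clip_C\big(e(\tau+u,\xi)\,g_0(s)\big),\\
g=v\,Y^{\mathrm{loc}}+(1-v)\big(v'\,Y^{\mathrm{avg}}+(1-v')\,Y^{\mathrm{mem}}\big),\qquad
v=\langle\beta/\eta-1\rangle\langle1-u/\delta\rangle,\qquad v'=\langle c-K\rangle .
\end{gather*}
All these maps are continuous. Precomposing them with $\clip_r$ for large $r$ changes neither the result of a step, from any state, nor the outputs that follow it. So this is a regular model, and its outputs lie in $[-C,C]^{d_X}$.

Let $\theta$ be given by Lemma~\ref{lem:net}. We define a predictor $Z$ by restarting the regular model from the state of the network. The value $Z_{t_k}$ is its output when it is started at step $k$, and $Z_{t_k-}$ is its output when it is started at step $\max(-1,k-K-1)$. Then
\begin{equation}\label{eq:restart}
\|Y^\theta-Z\|_D\le\sqrt2\,\eta .
\end{equation}
It remains to bound $\|Z-\check X\|_D$. In Steps~3 to~5 we fix the design and one coordinate $a\le d_X$, which we suppress.

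\textbf{Step 3:} We bound the local average. Let $\xi$ be either a location of batch $i$ or a location of a later batch, and let $|t-t_i|\le\delta$. On $\{\beta_i>\eta\}$, the value of $Y^{\mathrm{loc}}$ after step $i$ is the convex combination $\sum_jw_j\bar X_{t_i}(\xi^i_j)$, where
\[
w_j=\frac{\kappa(\xi,\xi^i_j)M^i_j}{J_i\beta_i}\le\min\Big(1,\frac{\kappa(\xi,\xi^i_j)}{J_i\eta}\Big).
\]
We use the first bound for the index that provides $\xi$, if there is one. For the other indices $\xi$ is independent of $(X,\xi^i_j)$, and we use the second bound and integrate over $\xi$. This gives
\[
\E\Big[\one\{\beta_i>\eta\}\sum_jw_j\,|(\bar X_{t_i}-X^\circ_{t_i})(\xi^i_j)|^2\Big]\le\eta^2+\eta .
\]
Moreover, $|X^\circ_{t_i}(\xi^i_j)-X^\circ_t(\xi)|\le\eta$ whenever $w_j>0$, and $\E|(X^\circ_t-\bar X_t)(\xi)|^2\le\eta^2$. Therefore
\begin{equation}\label{eq:loc}
\E\big[\one\{\beta_i>\eta\}\,|Y^{\mathrm{loc}}-\bar X_t(\xi)|^2\big]\le3(\eta+3\eta^2)\le12\eta .
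\end{equation}

Next put $\hat\mu=\frac1{J_i}\sum_jM^i_j\delta_{\xi^i_j}$, so that $\beta_i(\xi)=\sum_q\phi_q(\xi)\,\hat\mu(\phi_q)/\mu(\phi_q)$. Convexity of $x\mapsto1/x$ gives
\[
\int\frac{d\hat\mu}{\beta_i}\le\sum_{q:\,\hat\mu(\phi_q)>0}\hat\mu(\phi_q)\,\frac{\mu(\phi_q)}{\hat\mu(\phi_q)}\le1,
\qquad\text{hence}\qquad\hat\mu(\beta_i<2\eta)\le2\eta .
\]
Where $\beta_i\ge2\eta$, we have $v=1$ and $Z_{t_i}=Y^{\mathrm{loc}}$. So the on-spot term of every batch in $\|Z-\check X\|_D^2$, before it is multiplied by $1/n$, is at most
\begin{equation}\label{eq:spot}
12\eta+4C^2\cdot2\eta\le20C^2\eta .
\end{equation}

\textbf{Step 4:} We bound the late forecasts. Let $\xi$ be a location of batch $k$ and put $E_k=\E|(Z_{t_k-}-\check X_{t_k-})(\xi)|^2$, so that $E_k\le4C^2$. Just before step $k$, we can have $v>0$ only if $k\ge1$, $\beta_{k-1}>\eta$ and $t_k-t_{k-1}<\delta$. Write $Y'=v'Y^{\mathrm{avg}}+(1-v')Y^{\mathrm{mem}}$. Orthogonality, convexity and \eqref{eq:loc} give
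\begin{equation}\label{eq:split}
E_k\le12\eta+\E|Y'-\bar X_{t_k}(\xi)|^2-\E|(\check X_{t_k-}-\bar X_{t_k})(\xi)|^2 .
\end{equation}

Suppose that $k\ge K$ and $t_k-t_{k-R}\le\delta$. The restarted model has made $K+1$ steps, so $c=K+1$ and $Y'=\clip_CA$. With $p_l=\gamma(1-\gamma)^{l-1}$ and some $|A'|\le\Lambda$, we have at the point $\xi$
\[
A-\bar X_{t_k}=\sum_{l=1}^Rp_l\Big(\frac{\alpha_{k-l}}\pi-\mathsf K\bar X_{t_{k-l}}\Big)
+\sum_{l=1}^Rp_l\big(\mathsf K\bar X_{t_{k-l}}-\bar X_{t_k}\big)+(1-\gamma)^R(A'-\bar X_{t_k}).
\]
Given $X$ and $\xi$, the variables $\alpha_{k-l}/\pi$ are independent, are bounded by $\Lambda$, and have means $\mathsf K\bar X_{t_{k-l}}(\xi)$. Since $\sum_lp_l^2\le\gamma$, the first sum has $L^2$-norm at most $\Lambda\sqrt\gamma=\eta$. Inserting $\mathsf KX^\circ_{t_{k-l}}$ and $X^\circ_{t_k}$ shows that the second sum has norm at most $3\eta$. The last term is at most $\eta$. Clipping only reduces the distance to $\bar X$, so
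\begin{equation}\label{eq:late}
E_k\le12\eta+25\eta^2\le37\eta .
\end{equation}

\textbf{Step 5:} We bound the early forecasts. For $k<K$ the regular model runs from step $-1$, so $c=k+1\le K$ and $Y'=Y^{\mathrm{mem}}$. Remove the clipping in \eqref{eq:split} and use orthogonality once more. By Jensen's inequality, $e(t_k,\xi)\,\E[U\mid O_0,\dots,O_{k-1}]$ is within $\eta$ of $\check X_{t_k-}(\xi)$ in $L^2$. Hence
\begin{equation}\label{eq:early}
E_k\le12\eta+\E|e(t_k,\xi)g_0(s_{k-1})-\check X_{t_k-}(\xi)|^2\le14\eta+2\|e\|_\infty^2\,G_k(t_0,\dots,t_{k-1}).
\end{equation}

\textbf{Step 6:} We sum over $k$. Since $\sum_{R\le k<n}(t_k-t_{k-R})\le RT$, at most $RT/\delta\le\eta K$ indices $k\ge K$ have $t_k-t_{k-R}>\delta$. Such indices exist only if $n>K$, so they form a fraction at most $\eta$ of all indices. If $n>K/\eta$, the indices $k<K$ also form a fraction at most $\eta$. For these two groups we use $E_k\le4C^2$. For all other indices we use \eqref{eq:late} or \eqref{eq:early}. Add \eqref{eq:spot}, integrate over the design using \eqref{eq:adm}, and sum over the coordinates. The result is
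\[
\|Z-\check X\|_D^2\le d_X\big(20C^2\eta+8C^2\eta+37\eta+\eta\big)\le66\,\varepsilon^2 .
\]
Together with \eqref{eq:clip} and \eqref{eq:restart}, this gives $\|Y^\theta-\hat X\|_D\le(2\sqrt2+\sqrt{66})\,\varepsilon\le11\varepsilon$. The parameter $\theta$ does not depend on $D$, and it lies in $\Theta^*_m$ for all large $m$.
\end{proof}

For part~(ii) we need a classical criterion. For a bounded family of finite positive Borel measures on an open subset of $\R^q$, the following are equivalent: uniform absolute continuity with respect to some finite measure; relative weak compactness in the Banach space of measures; and $\sup_\lambda\lambda(B_i)\to0$ for every sequence of disjoint open sets $B_i$ (\citealp[Theorem~IV.9.2]{DS}; \citealp[Th\'eor\`eme~2]{Grothendieck}).

\begin{proof}[Proof of Theorem~\ref{thm:uniform}(ii)]
We construct a process that reveals a hidden sign, through ever smaller perturbations, exactly on certain sets of time grids.

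\textbf{Step 1:} We distribute the sign. Let admissibility fail at $r\ge3$, and put $q=r-2$. By the criterion, there are $b>0$, laws $\lambda^i\in\cT$ and disjoint open sets $B_i\subset\{0<t_1<\dots<t_q<T\}$ with $\lambda^i_r(B_i)>b$ for all $i\in\N$. After shrinking, each $B_i$ is a finite union of open boxes. The $q$ sides of such a box are disjoint subintervals of $(0,T)$ in increasing order. List all sides of all boxes, with repetitions and in the order of $i$, as $I_1,I_2,\dots$.

Let $\Sigma$ be a uniform random sign. Attach a sign $\Sigma_p$ to each $I_p$ so that, given $\Sigma$, the $q$ signs of a box are uniform subject to having product $\Sigma$, independently for different boxes. A collection of these signs that omits at least one sign of every box is independent of $\Sigma$. Put
\[
W_t=\sum_p\epsilon_p\,h_p(t)\,\Sigma_p,\qquad h_p(t)=\operatorname{dist}(t,\R\setminus I_p)/T,\qquad0\le\epsilon_p\le4^{-p}.
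\]
The function $h_p$ takes values in $[0,1]$ and is positive exactly on $I_p$.

\textbf{Step 2:} We choose the coefficients. Draw them independently and uniformly from their ranges, and fix $p$ and $t\in I_p$. Suppose that two sign sequences that differ at $p$ give the same value of $W_t$. Then for every $L\ge p$ there is $d\in\{-1,0,1\}^L$ with $d_p\ne0$ and $|\sum_{l\le L}d_l\epsilon_lh_l(t)|\le4^{-L}$. Conditioning on all coefficients except $\epsilon_p$ shows that this has probability at most $3^L\cdot2\cdot4^{p-L}/h_p(t)$, which tends to $0$ as $L\to\infty$. By Fubini's theorem we can therefore fix coefficients with the following property. For every $i$, for $\lambda^i_r$-almost all $(t_1,\dots,t_q)$ and for each $k\le q$, the pair $(t_k,W_{t_k})$ determines every $\Sigma_p$ with $t_k\in I_p$.

\textbf{Step 3:} We identify the optimal forecast. Split $\Xi$ into Borel sets $\Xi_0$ and $\Xi_1$ of positive measure. Let the first coordinate of $X_t$ be $W_t$ on $\Xi_0$ and $\Sigma$ on $\Xi_1$, and let the other coordinates vanish. This process is bounded and has Lipschitz paths. Let $D_i$ have the time law $\lambda^i$ and $J_k\equiv1$. Let $\Omega_i$ be the event that
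\[
n=r,\quad(t_1,\dots,t_q)\in B_i,\quad\xi^0_1,\dots,\xi^q_1\in\Xi_0,\quad\xi^{q+1}_1\in\Xi_1,\quad(M^k_1)_1=1\text{ for all }k<r .
\]
Under $D_i$ its probability is at least $b'=b\,\mu(\Xi_0)^{r-1}\mu(\Xi_1)\pi_1^r$. On $\Omega_i$, the observations before $t_{q+1}$ almost surely reveal all signs of some box, and hence $\Sigma$. So if $y$ is the first coordinate of $Y^\theta_{t_{q+1}-}(\xi^{q+1}_1)$, then Lemma~\ref{lem:orth} gives
\[
\cE_{D_i}(\theta)\ge\tfrac1r\,\E\big[\one_{\Omega_i}(y-\Sigma)^2\big].
\]

\textbf{Step 4:} We show that a network of bounded size misses the sign. Let $W^i$ be the part of $W$ that comes from the boxes of $B_1,\dots,B_{i-1}$. Then $\sup_t|W_t-W^i_t|\le\delta_i$ for a deterministic sequence $\delta_i\to0$. Let $y'$ be the value of $y$ when the model is fed $W^i$ in place of $W$.

On $\Omega_i$, each box of $B_1,\dots,B_{i-1}$ has a side that contains none of $t_1,\dots,t_q$. Otherwise its $q$ ordered sides would contain one time each, and $(t_1,\dots,t_q)$ would lie in the box, which is disjoint from $B_i$. Thus, on $\Omega_i$ and given the framework, $y'$ is independent of $\Sigma$. It follows that $\E[\one_{\Omega_i}(y'-\Sigma)^2]\ge b'$.

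The networks in $\Theta_m$ have uniformly bounded Lipschitz constants, and $\varphi^2(1)$ is uniformly bounded. Gronwall's lemma and induction over the steps, uniformly in the evaluation point, give $|y-y'|\le L_m\delta_i$ on $\Omega_i$. Here $L_m$ depends neither on $i$ nor on $\theta\in\Theta_m$. Hence $\liminf_i\min_{\theta\in\Theta_m}\cE_{D_i}(\theta)\ge b'/r$ for every $m$.
\end{proof}

\begin{rem}
The kernel dimension in part~(i) cannot in general be smaller than $d_X$, in contrast to Theorem~\ref{thm:scalar}. As in \citet{Wagstaff}, the reason is the Borsuk--Ulam theorem. Let $\mu$ have an atom $\xi^*$ and let all coordinates be observed. Take $X_t(\xi)=\Sigma\,x(t)$, where $\Sigma$ is a uniform sign and $x$ is a continuous curve that starts at $0$ and covers the unit sphere of $\R^{d_X}$. The family of all grids with $n=2$ is admissible. If $d_s<d_X$, the map $y\mapsto\varphi(\xi^*,\xi^*,y,1,1)$ takes equal values at some unit vectors $\pm x(t)$. For the design with $n=2$, $t_1=t$ and $J_k\equiv1$, the output $Y^\theta_{t_1}(\xi^*)$ does not depend on $\Sigma$ when $\xi^1_1=\xi^*$. The excess loss is then at least $\mu(\{\xi^*\})/2$.
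\end{rem}

\subsection{Convergence of the Monte Carlo Approximation}

We now select a uniformly good network from $N$ i.i.d.\ paths recorded under one design law $D_0$. We assume that under $D_0$ the times and the sizes are conditionally independent given $n$. Call $\mathsf s=(n,J_0,\dots,J_{n-1})$ the \emph{shape} of a path. Let $\mathcal S$ be the set of shapes of positive probability, let $D_{\mathsf s}$ be $D_0$ conditioned on $\mathsf s\in\mathcal S$, and let $\cD_0$ be the set of all mixtures of the $D_{\mathsf s}$. For example, suppose that the training times are Poisson with intensity $1$ and the sizes are i.i.d.\ geometric. Then $\cD_0$ contains every Poisson intensity, combined with every law of the sizes that is independent of the times.

Enumerate the models in $\bigcup_m\Theta^*_m$ that have rational weights and a bounded readout, and let $\Gamma_m$ consist of the first $m$ of them. Let $\mathcal S_N$ be the set of shapes that occur at least $N^{2/3}$ times in the sample. For $\mathsf s\in\mathcal S_N$, let $\hat\Phi_{N,\mathsf s}$ be the average loss over the paths of shape $\mathsf s$. Following \citet{Agarwal}, we minimize the largest empirical regret
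\[
\hat{\mathcal R}_{m,N}(\theta)=\max_{\mathsf s\in\mathcal S_N}\ \max_{\theta'\in\Gamma_m}\big(\hat\Phi_{N,\mathsf s}(\theta)-\hat\Phi_{N,\mathsf s}(\theta')\big),
\]
which is set to $0$ if $\mathcal S_N$ is empty.

\begin{theorem}\label{thm:MC}
Suppose that Assumptions~\ref{A1} and~\ref{A3} hold, and let $\theta_{m,N}$ minimize $\hat{\mathcal R}_{m,N}$ over $\Gamma_m$. Then $\varepsilon_m:=\min_{\theta\in\Gamma_m}\sup_{D\in\cD_0}\cE_D(\theta)$ tends to $0$ as $m\to\infty$. Moreover, for each $m$, almost surely
\[
\sup_{D\in\cD_0}\big(\Phi_D(\theta_{m,N})-\Psi_D(\hat X)\big)\le2\varepsilon_m\qquad\text{for all sufficiently large }N .
\]
\end{theorem}

\begin{proof}
The time laws of $\cD_0$ are admissible by Remark~\ref{rem:examples}. The networks built for Theorem~\ref{thm:uniform}(i) have rational weights and bounded readouts, so $\varepsilon_m\to0$. By \eqref{eq:ci}, the excess loss under a mixture is the mixture of the excess losses. Hence $\sup_{D\in\cD_0}\cE_D=\sup_{\mathsf s\in\mathcal S}\cE_{D_{\mathsf s}}$.

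Fix $m$. For $\theta,\theta'\in\Gamma_m$, the quadratic terms in $X$ cancel in the difference of the two losses of a path. This difference is thus bounded by a constant times $1+\frac1n\sum_k\frac1{J_k}\sum_j|X_{t_k}(\xi^k_j)|$. By Jensen's inequality, its variance under $D_{\mathsf s}$ is at most some $V$ that does not depend on $\mathsf s$.

Condition on the shapes of all paths. The paths of one shape are then i.i.d., and their running means form a reverse martingale. By Doob's inequality, the probability that some running mean of at least $l$ loss differences deviates from its expectation by more than $x$ is at most $V/(lx^2)$. At most $2\cdot2^{i/3}$ shapes belong to some $\mathcal S_N$ with $2^i\le N<2^{i+1}$, and for them we can take $l=2^{2i/3}$. So the probability of a deviation larger than $x$, for some such $N$, some $\mathsf s\in\mathcal S_N$ and some $\theta,\theta'\in\Gamma_m$, is at most $2m^2V2^{-i/3}/x^2$. By the Borel--Cantelli lemma, the largest deviation tends to $0$ almost surely.

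By the law of large numbers, each $\mathsf s\in\mathcal S$ eventually belongs to $\mathcal S_N$. Hence, almost surely and for all $\theta\in\Gamma_m$,
\[
\hat{\mathcal R}_{m,N}(\theta)\xrightarrow{N\to\infty}\mathcal R_m(\theta):=\sup_{\mathsf s\in\mathcal S}\Big(\cE_{D_{\mathsf s}}(\theta)-\min_{\theta'\in\Gamma_m}\cE_{D_{\mathsf s}}(\theta')\Big).
\]
Since $\Gamma_m$ is finite, $\theta_{m,N}$ minimizes $\mathcal R_m$ for all large $N$. The inner minimum lies in $[0,\varepsilon_m]$, so for these $N$ we have $\sup_{\mathsf s}\cE_{D_{\mathsf s}}(\theta_{m,N})\le\min_{\Gamma_m}\mathcal R_m+\varepsilon_m\le2\varepsilon_m$.
\end{proof}

\section{Conclusion}

For a fixed observation framework, the O-NJ-ODE converges to the optimal predictor with a scalar state and a scalar kernel, and without regularity in time. With a number of channels that depends only on $d_X$ and $d_\Xi$, one network is nearly optimal at all spatial resolutions and across any admissible family of time grids. Apart from the case of a single spatial point, no other family has this property for all mean-square continuous processes.

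As in \citet{KLT}, the guarantees concern the predictions that enter the loss, and they are qualitative. The networks in the proofs contain large tables, and we give no bound on their widths or on the sample size needed in Theorem~\ref{thm:MC}. It remains open to find such bounds under smoothness assumptions, and to determine whether gradient-based training finds discretization-invariant predictors.

\end{document}
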